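\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}
\newproof{prooffair}{Proof of Theorem~\ref{th:fair}}
\newproof{proofsingle}{Proof of Theorem~\ref{th:single}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\hid}{\mathcal{H}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\mathrm{dom}}

\title{Perfect Opacity for Partially Observable and Distributed\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A secret is perfectly opaque if it is statistically independent of what an external observer sees. We ask whether this holds under every scheduler of a finite Markov decision process, when the scheduler and the observer have unrelated partial views. The secret consists of an $\omega$-regular predicate, given by a deterministic parity automaton, and a stream of confidential letters. This stream and the observation are defined by morphisms that may erase transitions. Although threshold questions on such models are undecidable, we prove that perfect opacity is decidable under fair distributed schedulers, for any number of agents with asynchronous views, and in polynomial time when this number is fixed. Without fairness, and for a single scheduler, the problem is polynomial under perfect observation. Under partial observation it is EXPTIME-complete for finite-memory schedulers, and also for arbitrary schedulers if the automaton is weak. For arbitrary schedulers it is undecidable with one partially informed agent and B\"uchi predicates, and with two agents and safety predicates.
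\end{abstract}

\maketitle

\section{Introduction}

Many protocols use randomization to hide confidential data. Their specification goes back to Shannon~\cite{Shannon}: what an attacker observes should be statistically independent of the secret. For reactive systems, this requirement underlies probabilistic noninterference~\cite{GS}, probabilistic secrecy~\cite{HO} and strong anonymity~\cite{APRS}. Such systems also contain nondeterministic choices, and independence has to hold however these are resolved. A scheduler that sees the whole state can often signal the secret through its own decisions. It is therefore customary to restrict its view, or to split it into several agents with local views~\cite{CP,APRS}.

B\'erard, Chatterjee and Sznajder~\cite{BCS} studied this situation in the framework of opacity~\cite{BKMR}. In their model, a scheduler sees the states of a Markov decision process (MDP) up to an equivalence, an observer sees the infinite run through an erasing morphism, and the secret is $\omega$-regular. They measure the probability that the observation logically implies the secret, and leave finer measures for future work. Under partial observation, they show that all their quantitative questions are undecidable, even for finite-memory schedulers. Undecidability also holds for threshold questions under distributed schedulers~\cite{GD}, and for logics that compare probabilities under quantified schedulers~\cite{ABBD}. The questions that remain decidable under partial observation in~\cite{BCS} are qualitative, and they cannot detect a statistical leak.

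We show that Shannon's requirement itself can be decided in this model, for all $\omega$-regular secrets, when schedulers are fair or have finite memory. We call the requirement \emph{perfect opacity}. It is a quantitative property, made of infinitely many quadratic equations between probabilities, each of which must hold under infinitely many schedulers. We allow the secret to include an unbounded stream of data. Under fairness, we also allow the scheduler to be distributed among agents whose views are incomparable and asynchronous. Table~\ref{tab} gives the results.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Schedulers & Weak predicates & Parity predicates\\
\hline
fair, any number of agents & decidable & decidable\\
fair, fixed number of agents & polynomial & polynomial\\
one agent, perfect observation & polynomial & polynomial\\
one agent, partial observation, finite memory & EXPTIME-complete & EXPTIME-complete\\
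one agent, partial observation, arbitrary & EXPTIME-complete & undecidable\\
two agents, arbitrary & undecidable & undecidable\\
\hline
\end{tabular}
\caption{Deciding perfect opacity under all schedulers of a class. Predicates are given by deterministic automata.}
\label{tab}
\end{table}

The closest earlier results rest on the equivalence test for probabilistic automata~\cite{Tzeng}. Two initial states can be tested for indistinguishability in polynomial time when the scheduler sees everything~\cite{FKS,KT}, and when the scheduler is the observer~\cite{CSV,BCSV}. These results concern finite traces, and a secret fixed at the start. For schedulers with their own restricted view, sufficient conditions based on automorphisms were given in~\cite{APRS}. To our knowledge, no decision procedure was known for unrelated views, for distributed schedulers, or for $\omega$-regular secrets under partial observation.

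The proofs have two steps. First, we expand all probabilities around the uniform scheduler, and show that perfect opacity under fair schedulers amounts to one identity $A=B\cdot C$ between series computed by multitape automata. The expansion builds on the sequence form of extensive games~\cite{KMS}, and the identity is tested with the algorithms of~\cite{HK,ACM}. Second, for a single scheduler, we remove fairness by showing that finitely many fixed controllers account for all long-run behaviours. Their construction adapts the analysis of recurrent classes used in~\cite{CCT} for qualitative questions.

Section~\ref{sec:prel} presents the models and Section~\ref{sec:op} defines perfect opacity. The results are proved in Section~\ref{sec:res}, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prel}

We write $u\preceq x$ when $u$ is a finite prefix of the finite or infinite word $x$. The empty word is $\varepsilon$, and $\one$ denotes an indicator function.

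\subsection{Automata}

A \emph{deterministic parity automaton} (DPA) is a complete deterministic finite automaton whose states have priorities in $\{1,\dots,d\}$. It accepts an infinite word if the least priority seen infinitely often is even. It is \emph{weak} if priorities never increase along its transitions. Weak automata express reachability, safety and their Boolean combinations.

Let $\Gamma_1,\dots,\Gamma_r$ be finite alphabets, one for each of $r$ \emph{tapes}. A \emph{series} is a function $F$ from the monoid $\Gamma_1^*\times\dots\times\Gamma_r^*$ to $\mathbb{R}$, written as a formal sum. It is a \emph{polynomial} if its support is finite. The product is defined by
\[(F\cdot G)(m)=\sum_{m'm''=m}F(m')\,G(m''),\]
so that letters of different tapes commute.

A product of nonzero series is nonzero. To see this, order tuples by total length, and then by comparing their components in turn in length-lexicographic order. This well-order is compatible with concatenation, so the least terms of $F$ and $G$ give a term of $F\cdot G$ that is not cancelled.

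\begin{definition}[Multitape automaton]
A \emph{weighted $r$-tape automaton} consists of a rational row vector $\iota$, a rational column vector $\eta$, and a square matrix $M$ whose entries are polynomials with rational coefficients and no constant term. It computes the series $\sum_{n\ge0}\iota M^n\eta$.
\end{definition}

By adding states, the entries of $M$ can be made linear combinations of letters. Automata for sums, differences and products are obtained in polynomial time by disjoint union and concatenation.

In the next statement, decidability is due to Harju and Karhum\"aki. Worrell~\cite{Worrell} gave a randomized polynomial algorithm for fixed $r$, and the deterministic one is due to Arvind, Chatterjee and Mukhopadhyay.

\begin{theorem}[\cite{HK,ACM}]\label{th:tapes}
It is decidable whether two weighted $r$-tape automata compute the same series. For each fixed $r$, this can be decided in deterministic polynomial time.
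\end{theorem}

\subsection{Probabilistic systems}

An MDP is a tuple $\A=(Q,\Sigma,\Act,\Delta,q_0)$ with finite sets of states, labels and actions, and an initial state $q_0$. Each state $q$ has a nonempty set $\Act(q)$ of enabled actions. For $\alpha\in\Act(q)$, $\Delta(q,\alpha)$ is a distribution on $\Sigma\times Q$ with rational values.

A \emph{transition} is a tuple $e=(q,\alpha,a,q')$ such that $\Delta(e)=\Delta(q,\alpha)(a,q')$ is positive. A \emph{path} is a sequence of consecutive transitions, and a \emph{run} is a path from $q_0$. Runs are infinite unless stated otherwise. A \emph{morphism} maps each transition to a finite word, possibly empty, and is extended to paths by concatenation.

\begin{definition}[Distributed POMDP]
A \emph{distributed POMDP with $k$ agents} is an MDP together with:
\begin{itemize}
\item a partition $Q=Q_0\cup Q_1\cup\dots\cup Q_k$, where the \emph{chance states} in $Q_0$ have a single enabled action;
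\item an equivalence $\sim$ on each $Q_i$, $i\geq1$, such that all states of a class $z$ have the same set $\Act(z)$ of enabled actions;
\item for each agent $i$, a morphism $\nu_i$ giving the \emph{signals} that it receives.
\end{itemize}
\end{definition}

We write $[q]$ for the class of $q$, and treat classes, actions and signals as disjoint sets of letters. The \emph{view} of agent $i$ is the morphism $V_i$ defined on $e=(q,\alpha,a,q')$ by
\[V_i(e)=[q]\,\alpha\,\nu_i(e)\ \text{ if } q\in Q_i,\qquad V_i(e)=\nu_i(e)\ \text{ otherwise.}\]
An agent thus remembers its own decisions, but need not know how many transitions have occurred. Simultaneous moves are modelled by consecutive moves hidden from each other. If a finite run $\rho$ ends in $q\in Q_i$, the word $V_i(\rho)[q]$ is a \emph{history} of agent $i$. We write histories as $uz$, where $z$ is the last class.

\begin{definition}[Scheduler]
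A \emph{scheduler} is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$, where $\sigma_i$ maps each history $uz$ of agent $i$ to a distribution on $\Act(z)$.
\end{definition}

A scheduler defines a measure $\Prob_\sigma$ on runs. The probability of a finite prefix is the product of the numbers $\Delta(e)$ and of the probabilities given to its actions. By Kuhn's theorem~\cite{Kuhn}, an agent that keeps a private random memory behaves like some $\sigma_i$, and over a finite horizon each $\sigma_i$ is a mixture of deterministic ones.

The partially observable MDPs (POMDPs) of~\cite{BCS} are the case where $k=1$, $Q_1=Q$ and there are no signals. A scheduler of a POMDP has \emph{finite memory} if it can be implemented with a finite set of memory states, as follows. The initial memory state is drawn at random. In memory state $m$ and class $z$, the action $\alpha$ is drawn from a distribution that depends on $(m,z)$. When the next class $z'$ is seen, the new memory state is drawn from a distribution that depends on $(m,\alpha,z')$. We speak of \emph{perfect observation} when a single scheduler sees the whole finite run.

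\begin{definition}[Fairness]
A run is \emph{fair} if every finite path that starts in a state visited infinitely often is traversed infinitely often. A scheduler is \emph{fair} if almost all its runs are fair.
\end{definition}

This notion is in the spirit of~\cite{PZ}. A scheduler is fair if the probabilities of enabled actions are bounded away from zero. It is also fair if it almost surely reaches a terminal state, whose only transition is a loop. Hence fairness is no restriction for protocols that always terminate. The transitions taken infinitely often by a fair run are exactly those of a \emph{bottom component}, that is, a bottom strongly connected component of the transition graph.

\section{Opacity and independence}\label{sec:op}

The observer sees the finite or infinite word $\obs(\rho)$, for a given morphism $\obs$. No relation between $\obs$ and the views is assumed. In particular, taking $\obs=V_i$ makes agent $i$ an active attacker.

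A \emph{secret} is a pair $(\varphi,\hid)$, where $\varphi$ is a set of runs given by a DPA reading transitions, and $\hid$ is a morphism. When $\hid$ erases everything, we obtain the secrets of~\cite{BCS}. When $\varphi$ contains all runs, the secret is a stream, such as a sequence of plaintexts.

\begin{definition}[Perfect opacity]
The secret $(\varphi,\hid)$ is \emph{perfectly opaque} under $\sigma$ if the random variables $(\one_\varphi(\rho),\hid(\rho))$ and $\obs(\rho)$ are independent under $\Prob_\sigma$.
\end{definition}

Equivalently, their mutual information is zero. Let $\overline\varphi$ be the complement of $\varphi$. For $\psi\in\{\varphi,\overline\varphi\}$ and finite words $v,w$, put
\[E^\psi_{v,w}=\{\rho\in\psi\mid v\preceq\hid(\rho),\ w\preceq\obs(\rho)\}.\]
It suffices to check independence on generating families that are closed under intersection. Perfect opacity under $\sigma$ is therefore equivalent to
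\begin{equation}\label{eq:indep}
\Prob_\sigma(E^\psi_{v,w})=\Prob_\sigma(E^\psi_{v,\varepsilon})\,\bigl(\Prob_\sigma(E^\varphi_{\varepsilon,w})+\Prob_\sigma(E^{\overline\varphi}_{\varepsilon,w})\bigr)\qquad\text{for all }\psi,v,w.
\end{equation}

\begin{remark}
The probabilistic disclosure of~\cite{BCS} is the probability of the set $L$ of runs whose observation is produced by no run outside $\varphi$. Under perfect opacity, $\Prob_\sigma(L)=\Prob_\sigma(L\cap\varphi)=\Prob_\sigma(L)\Prob_\sigma(\varphi)$. So the disclosure is zero unless $\varphi$ holds almost surely.
\end{remark}

The converse fails. Consider a system that draws a secret bit $s$ and a key bit $r$, uniformly and independently. The scheduler sees only $r$ and chooses a bit $\alpha$. The observer sees $s\oplus r$ and $\alpha$. Every observation is produced by runs with both values of $s$, so the disclosure is always zero. The secret is even perfectly opaque if $\alpha$ is chosen uniformly. Yet the choice $\alpha=r$ reveals $s$.

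If $\alpha$ is erased from the observation, the secret becomes perfectly opaque under every scheduler, although the two views together still determine it. Hence one can neither fix the scheduler nor merge its view with that of the observer.

The \emph{perfect opacity problem} asks whether the secret is perfectly opaque under every scheduler of a given class. We consider:
\begin{enumerate}
\item the fair schedulers of a distributed POMDP;
\item the finite-memory schedulers of a POMDP;
\item all schedulers, with perfect or partial observation.
\end{enumerate}

In the algorithms, we first replace the system by its product with the DPA, leaving the views unchanged. Each transition receives the priority of the automaton state that it enters, and $\varphi$ becomes the parity condition on transitions.

This product does not change which runs are fair. A fair run of the product clearly projects to a fair run. Conversely, let a fair run visit $q$ infinitely often, and fix $\ell$. Build a path from $q$ by treating the automaton states $s$ in turn. For each $s$, extend the path so that its lift from $(q,s)$ enters a bottom component and traverses all paths of length $\ell$ in it. The run traverses the resulting path infinitely often. As $\ell$ is arbitrary, the lifted run is fair.

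Under perfect observation, we also record the last label in the state. The product is then a POMDP in which $\sim$ is equality.

\section{Results}\label{sec:res}

\subsection{Distributed POMDPs and Fair Schedulers}

Let $\Prob_*$ and $\Exp_*$ denote probability and expectation when all actions are chosen uniformly. A scheduler is \emph{almost uniform} if each $\sigma_i$ is uniform at all but finitely many histories.

\begin{theorem}\label{th:fair}
Given a distributed POMDP with $k$ agents, a secret $(\varphi,\hid)$ with $\varphi$ given as a DPA, and a morphism $\obs$, the perfect opacity problem for fair schedulers is decidable. For fixed $k$, it is decidable in polynomial time. If perfect opacity fails under some fair scheduler, then it fails under an almost uniform one.
\end{theorem}

We use $k+2$ tapes: one for each agent, one for $\hid$ and one for $\obs$. For each action $\beta$, let $\bar\beta$ be a new letter, called a \emph{marker}. A \emph{deviation} of agent $i$ is a word $x=uz\bar\beta$, where $uz$ is a history of $i$ and $\beta\in\Act(z)$. We associate with it the function
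\[\chi_x(\rho)=|\Act(z)|\,\one[uz\beta\preceq V_i(\rho)]-\one[uz\preceq V_i(\rho)].\]
Thus $1+\chi_x$ is the density, with respect to $\Prob_*$, of the scheduler that plays $\beta$ at $uz$ and is uniform elsewhere.

Each run defines one series on each tape:
\[Z_i=1+\sum_x\chi_x(\rho)\,x,\qquad Z_\hid=\sum_{v\preceq\hid(\rho)}v,\qquad Z_\obs=\sum_{w\preceq\obs(\rho)}w,\]
where $x$ ranges over the deviations of agent $i$. All coefficients are bounded. Taking expectations coefficient by coefficient, we define
\[A^\psi=\Exp_*[\one_\psi Z_1\cdots Z_kZ_\hid Z_\obs],\qquad B^\psi=\Exp_*[\one_\psi Z_1\cdots Z_kZ_\hid],\qquad C=\Exp_*[Z_1\cdots Z_kZ_\obs].\]

\begin{lemma}\label{lem:rational}
For $\psi\in\{\varphi,\overline\varphi\}$ and any set $I$ of tapes, one can construct a weighted automaton computing $\Exp_*[\one_\psi\prod_{j\in I}Z_j]$. For fixed $k$, the construction takes polynomial time.
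\end{lemma}

\begin{proof}
Let $\pi_j$ be the morphism of tape $j$, that is, $V_i$, $\hid$ or $\obs$. For each transition $e=(q,\alpha,a,q')$ we define a polynomial $s_j(e)$ on tape $j$. On the tapes of $\hid$ and $\obs$, it is the sum of the nonempty prefixes of $\pi_j(e)$. On the tape of agent $i$, it is zero if $q\notin Q_i$, and otherwise
\[s_i(e)=\sum_{\beta\in\Act(q)}\bigl(|\Act(q)|\,\one[\beta=\alpha]-1\bigr)\,[q]\bar\beta.\]
In all cases $s_j(e)$ has no constant term, and it vanishes if $\pi_j(e)=\varepsilon$.

For an infinite path $\rho=e_1e_2\cdots$, put $Y_j(\rho)=\sum_{n\ge1}\pi_j(e_1\cdots e_{n-1})s_j(e_n)$. Then $Z_j=1+Y_j$ on runs, and
\[Y_j(e\rho)=s_j(e)+\pi_j(e)Y_j(\rho).\]
For $J\subseteq I$, let $G_J(q)$ be the expectation of $\one_\psi\prod_{j\in J}Y_j$ under uniform choices from state $q$. The required series is $\sum_{J\subseteq I}G_J(q_0)$.

The number $G_\emptyset(q)$ is the probability of a parity condition in a finite Markov chain. It is rational and computable in polynomial time. Now let $J\neq\emptyset$. A parity condition does not depend on the first transition, so conditioning on this transition gives
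\begin{equation}\label{eq:system}
G_J(q)=\sum_{e=(q,\alpha,a,q')}\frac{\Delta(e)}{|\Act(q)|}\sum_{K\subseteq J}\Bigl(\prod_{j\in J\setminus K}s_j(e)\Bigr)\Bigl(\prod_{j\in K}\pi_j(e)\Bigr)G_K(q').
\end{equation}
Call $e$ \emph{$J$-silent} if $\pi_j(e)=\varepsilon$ for all $j\in J$. In~\eqref{eq:system}, the factor in front of $G_K(q')$ has a constant term only when $K=J$ and $e$ is $J$-silent.

If all transitions reachable from $q$ are $J$-silent, then $G_J(q)=0$ and we delete this unknown. Let $N_J$ be the matrix of probabilities of $J$-silent transitions between the remaining states. Each of these states can reach a transition that is not $J$-silent. Hence $N_J^n$ tends to zero and $\mathrm{Id}-N_J$ is invertible.

Move the terms $N_JG_J$ to the left of~\eqref{eq:system} and multiply by this inverse. Together with the values $G_\emptyset(q)$, this gives a system $G=MG+\eta$, where $\eta$ is rational and the entries of $M$ are polynomials without constant term. By induction on the total length of words, its only solution is $\sum_nM^n\eta$. There are at most $2^{k+2}|Q|$ unknowns, and for fixed $k$ all entries are computed in polynomial time.
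\qed\end{proof}

The next lemma shows that these series describe all fair schedulers. A \emph{weighting} is a tuple $\lambda=(\lambda_1,\dots,\lambda_k)$, where $\lambda_i$ is a finitely supported real function on the deviations of agent $i$. We set $\lambda_i(\varepsilon)=1$. Let $F$ be a series whose support has, on each agent tape, either $\varepsilon$ or a deviation. We put
\[F_{v,w}(\lambda)=\sum_{x_1,\dots,x_k}F(x_1,\dots,x_k,v,w)\,\lambda_1(x_1)\cdots\lambda_k(x_k).\]
These functions determine $F$. By definition,
\[B^\psi_{v,\varepsilon}=A^\psi_{v,\varepsilon}\qquad\text{and}\qquad C_{\varepsilon,w}=A^\varphi_{\varepsilon,w}+A^{\overline\varphi}_{\varepsilon,w}.\]

\begin{lemma}\label{lem:expand}
Almost uniform schedulers are fair. Moreover:
\begin{enumerate}
\item Suppose that the values of each $\lambda_i$ on deviations are nonnegative and have sum less than $1$. Then some almost uniform $\sigma$ satisfies $\Prob_\sigma(E^\psi_{v,w})=A^\psi_{v,w}(\lambda)$ for all $\psi,v,w$. Here $\sigma_i$ depends only on $\lambda_i$.
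\item For each fair $\sigma$ there are weightings $\lambda^n$ such that $\Prob_\sigma(E^\psi_{v,w})=\lim_nA^\psi_{v,w}(\lambda^n)$ for all $\psi,v,w$. Here $\lambda^n_i$ depends only on $\sigma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be almost uniform. For a view $y$ of agent $i$, or a prefix of one, put
\[r_i(y)=\prod_{uz\alpha\preceq y}|\Act(z)|\,\sigma_i(uz)(\alpha).\]
The probability of a finite run $\rho$ under $\sigma$ is its probability under $\Prob_*$ multiplied by $\prod_ir_i(V_i(\rho))$. These ratios are uniformly bounded, and eventually constant along every run. By bounded convergence, $\Prob_\sigma$ has density $\prod_ir_i(V_i(\rho))$ with respect to $\Prob_*$. Since $\Prob_*$-almost all runs are fair, $\sigma$ is fair.

Telescoping the product gives
\begin{equation}\label{eq:density}
r_i(V_i(\rho))=1+\sum_{uz\alpha\preceq V_i(\rho)}r_i(u)\bigl(|\Act(z)|\,\sigma_i(uz)(\alpha)-1\bigr)=1+\sum_x\lambda_i(x)\chi_x(\rho),
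\end{equation}
where $\lambda_i(uz\bar\beta)=r_i(u)\sigma_i(uz)(\beta)$ if $\sigma_i(uz)$ is not uniform, and $\lambda_i(uz\bar\beta)=0$ otherwise. Multiplying over $i$ and integrating over $E^\psi_{v,w}$, we obtain
\begin{equation}\label{eq:value}
\Prob_\sigma(E^\psi_{v,w})=A^\psi_{v,w}(\lambda).
\end{equation}

For item~1, we start from $\lambda$. Define $r_i$ by $r_i(\varepsilon)=1$ and
\[r_i(uz\alpha)=r_i(u)+|\Act(z)|\,\lambda_i(uz\bar\alpha)-\sum_{\beta\in\Act(z)}\lambda_i(uz\bar\beta),\]
with class and signal letters leaving the value unchanged. The bound on $\lambda_i$ makes $r_i$ positive. The numbers
\[\sigma_i(uz)(\alpha)=\frac{r_i(uz\alpha)}{|\Act(z)|\,r_i(u)}\]
sum to $1$ over $\alpha$, and define an almost uniform scheduler. The factor of agent $i$ in its density is $r_i(V_i(\rho))=1+\sum_x\lambda_i(x)\chi_x(\rho)$. So~\eqref{eq:value} holds.

For item~2, let $\sigma^n_i$ agree with $\sigma_i$ on histories of length at most $n$ and be uniform elsewhere. Let $\lambda^n$ be the weighting given by~\eqref{eq:density} for $\sigma^n$. Fix $E=E^\psi_{v,w}$. Call a finite run \emph{settled} if it ends in a bottom component, and each of $\hid$ and $\obs$ either erases this whole component or has already produced at least $|v|+|w|$ letters.

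The fair runs that extend a settled run are either all in $E$ or all outside $E$. All long enough prefixes of a fair run are settled. For fixed $m$ and large $n$, the fair schedulers $\sigma$ and $\sigma^n$ agree during the first $m$ transitions. Hence
\[|\Prob_\sigma(E)-\Prob_{\sigma^n}(E)|\le\Prob_\sigma(\text{the prefix of length $m$ is not settled}).\]
The right side tends to zero as $m$ grows, and~\eqref{eq:value} applies to $\sigma^n$.
\qed\end{proof}

\begin{prooffair}
We show that the following statements are equivalent:
\begin{itemize}
\item[(a)] the secret is perfectly opaque under all fair schedulers;
\item[(b)] it is perfectly opaque under all almost uniform schedulers;
\item[(c)] $A^\psi=B^\psi\cdot C$ for both $\psi\in\{\varphi,\overline\varphi\}$.
\end{itemize}
This suffices, since Lemma~\ref{lem:rational} and Theorem~\ref{th:tapes} decide (c) within the stated time. By Lemma~\ref{lem:expand}, (a) implies (b).

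For the other implications, fix $\psi$ and omit it. A series \emph{uses} a tape if some element of its support is nonempty on that tape. Call $B$ and $C$ \emph{separated} if no agent tape is used by both. In that case they use disjoint sets of tapes, and so
\begin{equation}\label{eq:sep}
(B\cdot C)_{v,w}(\lambda)=B_{v,\varepsilon}(\lambda)\,C_{\varepsilon,w}(\lambda)\qquad\text{for all }v,w,\lambda.
\end{equation}

Assume (b). By~\eqref{eq:indep} and Lemma~\ref{lem:expand}(1),
\begin{equation}\label{eq:poly}
A_{v,w}(\lambda)=B_{v,\varepsilon}(\lambda)\,C_{\varepsilon,w}(\lambda)
\end{equation}
for all small nonnegative weightings. Restrict the support of $\lambda$ to any finite set of deviations. Both sides are then ordinary polynomials in the variables $\lambda_i(x)$, and they agree on a nonempty open set. So~\eqref{eq:poly} holds for every weighting.

Suppose that $B$ and $C$ both use the tape of agent $i$. Take a term of each that witnesses this. Take $v$ from the first term and $w$ from the second, and let the finite set contain all deviations occurring in the two terms. The right side of~\eqref{eq:poly} then has degree two in the variables of agent $i$, while the left side has degree at most one. This is impossible, so $B$ and $C$ are separated. Now~\eqref{eq:sep} and~\eqref{eq:poly} give (c).

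Assume (c) and fix an agent $i$. Let $B'$ and $C'$ consist of the terms of $B$ and $C$ that are nonempty on tape $i$. The terms of $B\cdot C$ with two markers on this tape form exactly $B'\cdot C'$. The series $A$ has no such term. So $B'\cdot C'=0$, which forces $B'=0$ or $C'=0$.

Thus $B$ and $C$ are separated, and~\eqref{eq:sep} gives~\eqref{eq:poly} for all weightings. Passing to the limit with Lemma~\ref{lem:expand}(2) yields~\eqref{eq:indep} for every fair scheduler. This is (a).
\qed\end{prooffair}

The same series detect covert channels. In the style of~\cite{GS}, say that a set of agents is \emph{noninterfering} if any two fair schedulers that agree on the other agents induce the same distribution of $\obs(\rho)$.

\begin{corollary}
Noninterference is decidable, in polynomial time for fixed $k$. If every cycle contains a transition that $\obs$ does not erase, the answer is the same when all schedulers are allowed.
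\end{corollary}

\begin{proof}
By Lemma~\ref{lem:expand}, the set is noninterfering exactly when the functions $C_{\varepsilon,w}(\lambda)$ do not depend on the components $\lambda_i$ of its agents. This means that $C$ is unchanged when their factors $Z_i$ are omitted, which is tested by Lemma~\ref{lem:rational} and Theorem~\ref{th:tapes}.

Under the assumption on cycles, the event $w\preceq\obs(\rho)$ depends only on the first $|Q||w|$ transitions. For these events, the limit in Lemma~\ref{lem:expand}(2) therefore holds without fairness.
\qed\end{proof}

For comparison, nondeducibility on strategies, the possibilistic counterpart of this property, is EXPSPACE-complete for synchronous systems with two agents~\cite{CMZ}.

\subsection{Schedulers without Fairness}

An unfair scheduler may cause a leak through its long-run behaviour, even when no finite number of deviations does. We first record the resulting lower bounds.

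\begin{theorem}\label{th:lower}
The perfect opacity problem for arbitrary schedulers is:
\begin{enumerate}
\item EXPTIME-hard for POMDPs and safety predicates;
\item undecidable for POMDPs and deterministic B\"uchi predicates;
\item undecidable for distributed POMDPs with two agents and safety predicates.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal{B}$ be a system with a safety or B\"uchi objective. We build a system that first tosses a fair coin, whose outcome is all that the observer sees. On outcome $0$ it enters a sink, and on outcome $1$ it runs $\mathcal{B}$. The morphism $\hid$ erases everything, and $\varphi$ says that the outcome is $1$ and the objective is met.

Outcome $0$ has probability $1/2$ and is disjoint from $\varphi$. So the secret is perfectly opaque under $\sigma$ if and only if $\Prob_\sigma(\varphi)=0$. Perfect opacity therefore fails exactly when some scheduler of $\mathcal{B}$ meets the objective with positive probability. For POMDPs, this question is EXPTIME-complete for safety~\cite{CDH} and undecidable for B\"uchi objectives~\cite{BGB,CDGH}.

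For item~3, we repeat a two-agent tiling test of the kind used in~\cite{BGIZ}. It is undecidable whether a finite set of Wang tiles can tile $\mathbb{N}^2$~\cite{Berger}. In each round of $\mathcal{B}$, chance draws $i,j\in\mathbb{N}$ by repeated coin tosses, and chooses $(i',j')$ among $(i,j)$, $(i+1,j)$ and $(i,j+1)$. Agent~1 receives the signals $a^ib^j$ and agent~2 receives $a^{i'}b^{j'}$. Finitely many states suffice, because the two words are emitted together except for at most one letter.

Each agent then names a tile, without further information. The two tiles must be equal, horizontally compatible or vertically compatible, according to the choice of $(i',j')$. The objective is that no round fails.

If a tiling exists, the agents can follow it and never fail. Otherwise, by compactness, some $N\times N$ square cannot be tiled. Every pair of deterministic answer functions then fails some test with $i,j<N$. Given the past, the behaviour of the agents in a round is a mixture of such pairs. So each round fails with probability at least some fixed $\delta>0$, and the objective has probability zero.
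\qed\end{proof}

For one scheduler, decidability is recovered by restricting the memory, the predicate or the hidden information.

\begin{theorem}\label{th:single}
Given a POMDP, a secret $(\varphi,\hid)$ with $\varphi$ given as a DPA, and a morphism $\obs$, the perfect opacity problem is:
\begin{enumerate}
\item EXPTIME-complete for finite-memory schedulers;
\item EXPTIME-complete for arbitrary schedulers, if the DPA is weak;
\item solvable in polynomial time for arbitrary schedulers with perfect observation.
\end{enumerate}
In the last two cases, arbitrary and finite-memory schedulers give the same answer.
\end{theorem}

We reduce these problems to Theorem~\ref{th:fair}. The idea is to let the scheduler hand over control, once and for all, to one of finitely many fixed controllers.

A \emph{colour} is a pair $(p,D)$, where $p$ is a priority and $D$ is a subset of the two morphisms $\hid,\obs$. A transition \emph{respects} $(p,D)$ if its priority is at least $p$ and every morphism in $D$ erases it. The colour $\kappa(\rho)$ of an infinite path consists of its least priority occurring infinitely often, and of the morphisms whose output on $\rho$ is finite.

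A \emph{plan} $t$ consists of a class $z$ and a partial function, also written $t$, from $z$ to colours. We say that $t$ is \emph{over} $z$, and call it \emph{empty} if its domain is empty. Let $t,t'$ be plans over $z,z'$, and let $\alpha\in\Act(z)$. We write $t\xrightarrow{\alpha}t'$ if, for every transition $e=(q,\alpha,a,q')$ with $q'\in z'$ and $t(q)=(p,D)$,
\[e\text{ respects }(p,D)\qquad\text{and}\qquad t'(q')=(p,D')\text{ for some }D'\supseteq D.\]

Let $W$ be a set of plans. The action $\alpha$ is \emph{$W$-allowed} at $t$ if, for each class $z'$, some $t'\in W$ over $z'$ satisfies $t\xrightarrow{\alpha}t'$. A \emph{$W$-step} leads from $(q,t)$ to $(q',t')$ along a transition $(q,\alpha,a,q')$, provided that $\alpha$ is $W$-allowed at $t$, that $t'\in W$ is over $[q']$, and that $t\xrightarrow{\alpha}t'$. The set $W$ is \emph{consistent} if:
\begin{itemize}
\item it contains all empty plans;
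\item whenever $t\in W$ and $t(q)=(p,D)$, some sequence of $W$-steps from $(q,t)$ ends with a transition of priority $p$.
\end{itemize}
In a consistent set, every plan has an allowed action. Enlarging $W$ only adds $W$-steps, so there is a largest consistent set, denoted by $\mathcal{W}$. It is found by starting from all plans and repeatedly deleting those that violate the second condition. This takes time polynomial in the size of $\A$ and the number of plans.

The \emph{autopilot} is the controller with memory $\mathcal{W}$ that acts as follows. In memory state $t$, it chooses a $\mathcal{W}$-allowed action $\alpha$ uniformly. After seeing $z'$, it chooses uniformly a plan $t'\in\mathcal{W}$ over $z'$ with $t\xrightarrow{\alpha}t'$.

\begin{lemma}\label{lem:pilot}
Let $t\in\mathcal{W}$ and $t(q)=(p,D)$. When the autopilot starts from $(q,t)$, all transitions respect $(p,D)$, and almost surely priority $p$ occurs infinitely often.
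\end{lemma}

\begin{proof}
By induction, every reachable pair $(q',t')$ satisfies $t'(q')=(p,D')$ for some $D'\supseteq D$. This gives the first claim. The pairs form a finite Markov chain whose moves are the $\mathcal{W}$-steps. By consistency, a transition of priority $p$ can be reached from every reachable pair. This gives the second claim.
\qed\end{proof}

We now define a distributed POMDP $\A^+$ with one agent and no signals. It contains $\A$, and has a chance state $(q,t)$ for each $q\in Q$ and each $t\in\mathcal{W}$ over $[q]$. In state $q$, a new action \emph{commit to $t$} leads to $(q,t)$ without output. From the chance states, $\A^+$ simulates $\A$ under the autopilot, with the outputs and priorities of the simulated transitions. The priority of a commit transition is irrelevant.

\begin{lemma}\label{lem:transfer}
The systems $\A$ and $\A^+$ are related as follows.
\begin{enumerate}
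\item For every almost uniform scheduler of $\A^+$, some finite-memory scheduler of $\A$ gives the same probabilities to all events $E^\psi_{v,w}$.
\item Let $\sigma$ be a scheduler of $\A$. Assume that $\sigma$ has finite memory, or that the DPA is weak, or that $\sim$ is equality. Then there are fair schedulers $\tau_n$ of $\A^+$ such that $\Prob_{\tau_n}(E^\psi_{v,w})$ tends to $\Prob_\sigma(E^\psi_{v,w})$ for all $\psi,v,w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, the scheduler of $\A^+$ is uniform on all histories beyond some length. Before commitment, it suffices to store the history up to that length, and afterwards only the fact that this length was exceeded. The decision to commit is made in the random initialization or update of the memory. If there is no commitment, the action is drawn from the corresponding conditional distribution. After commitment, the memory is that of the autopilot.

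For item~2, let $q_n$ be the state after $n$ transitions. We construct plans $T_n\in\mathcal{W}$ over $[q_n]$, determined by the history and the memory state of the scheduler at that time, such that
\begin{equation}\label{eq:capture}
\text{almost surely under $\sigma$,}\quad T_n(q_n)=\kappa(\rho)\ \text{ for all large } n.
\end{equation}

\emph{Finite memory.} Consider the finite Markov chain induced by $\sigma$ on pairs $(q,m)$ of a state and a memory state. Colour each of its bottom components by its least priority and by the morphisms that erase all its transitions. Let $t_{m,z}$ be the plan over $z$ that is defined at $q$ when $(q,m)$ lies in a bottom component, and maps $q$ to the colour of this component.

Suppose that $\sigma$ can play $\alpha$ at $(m,z)$ and can update its memory to $m'$ on $(m,\alpha,z')$. Bottom components are closed under successors, so $t_{m,z}\xrightarrow{\alpha}t_{m',z'}$. Let $W$ consist of the plans $t_{m,z}$ and the empty plans. An update exists for every $z'$, so $\alpha$ is $W$-allowed at $t_{m,z}$, and every move of the chain yields a $W$-step.

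In a bottom component, a transition of least priority can always be reached. Hence $W$ is consistent and $W\subseteq\mathcal{W}$. Put $T_n=t_{m_n,[q_n]}$, where $m_n$ is the current memory state. The chain almost surely enters a bottom component and takes all its transitions infinitely often, which proves~\eqref{eq:capture}.

\emph{Weak automata.} Say that a transition \emph{matches} $(p,D)$ if it respects this colour and has priority exactly $p$. Call a plan $t$ \emph{sure} if one deterministic scheduler ensures, from every $q\in\dom(t)$, that all transitions match $t(q)$.

The sure plans form a consistent set. Indeed, empty plans are sure. Let $t$ be sure, and let $\alpha$ be the first action of a scheduler witnessing this. For a class $z'$, define $t'$ on the $\alpha$-successors $q'\in z'$ of $\dom(t)$. The colours of the predecessors of $q'$ in $\dom(t)$ all have the same priority $p$, because the next transition matches all of them. Put $t'(q')=(p,D')$, where $D'$ is the union of their second components. The continuation of the scheduler shows that $t'$ is sure, and $t\xrightarrow{\alpha}t'$. So $\alpha$ is allowed, and the first step from $(q,t)$ already has the required priority.

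There are finitely many plans. By K\"onig's lemma, there is thus an $N$ with the following property: if $t$ is not sure, every deterministic scheduler admits, from some $q\in\dom(t)$, a path of length at most $N$ with a transition not matching $t(q)$. Let $\delta$ be the least transition probability. Taking mixtures, we find that under every scheduler the probabilities of such a failure, summed over $q\in\dom(t)$, are at least $\delta^N$. Put $\theta=\delta^N/(2|Q|)$.

For a history $h$ ending in $z$, let $\sigma_h$ be the continuation of $\sigma$ after $h$. For $q\in z$, put $t_h(q)=c$ if, under $\sigma_h$ from $q$, with probability greater than $1-\theta$ the path has colour $c$ and all its transitions match $c$. There is at most one such $c$, since $\theta\le1/2$. The failure probabilities of $t_h$ sum to less than $\delta^N$. So $t_h$ is sure and belongs to $\mathcal{W}$. Let $T_n=t_h$ for the current history $h$.

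Let $U_{m,c}$ be the event that $\kappa(\rho)=c$ and all transitions after the first $m$ match $c$. Priorities never increase, so every run lies in some $U_{m,c}$. By L\'evy's zero-one law, almost surely on $U_{m,c}$, the conditional probability of $U_{m,c}$ given the first $n$ transitions tends to $1$. For $n\ge m$ we have $U_{m,c}\subseteq U_{n,c}$. The conditional law of the future is that of $\sigma_h$ from $q_n$, so $T_n(q_n)=c$ for large $n$. This proves~\eqref{eq:capture}.

\emph{Perfect observation.} Under any scheduler, the transitions taken infinitely often almost surely form an \emph{end component}~\cite{deAlfaro}. This is a strongly connected set of transitions that contains, with each transition, all those with the same source and action. Colour an end component as we coloured bottom components, and let $c$ be its colour. The plans $q\mapsto c$ for its states $q$, together with the empty plans, form a consistent set. They therefore belong to $\mathcal{W}$.

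Let $c_n$ be a most likely value of $\kappa(\rho)$ given the first $n$ transitions, all of which the scheduler knows. Let $T_n$ be the plan $q_n\mapsto c_n$ if it belongs to $\mathcal{W}$, and the empty plan otherwise. By L\'evy's law, almost surely $c_n=\kappa(\rho)$ for large $n$. The run also eventually stays in its end component. This proves~\eqref{eq:capture}.

\emph{Passing to the limit.} In all three cases, let $\tau_n$ follow $\sigma$ for $n$ transitions and then commit to $T_n$. It is fair, since after commitment the system is a finite Markov chain. Couple a run $\rho$ of $\sigma$ with a run $\rho'$ of $\tau_n$ so that they share the first $n$ transitions and the plan $T_n$, and then continue independently.

Fix $v,w$, and write $\kappa(\rho)=(p,D)$. By~\eqref{eq:capture}, the following conditions hold together with probability tending to $1$:
\begin{itemize}
\item $T_n(q_n)=(p,D)$;
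\item the morphisms in $D$ have finished their output on $\rho$ by step $n$;
\item the other morphisms have produced at least $|v|+|w|$ letters by step $n$.
\end{itemize}
When they hold, Lemma~\ref{lem:pilot} shows that almost surely $p$ is the least priority occurring infinitely often in $\rho'$, and the morphisms in $D$ produce nothing more on $\rho'$. Then $\rho\in E^\psi_{v,w}$ if and only if $\rho'\in E^\psi_{v,w}$. The convergence follows.
\qed\end{proof}

\begin{proofsingle}
Suppose that the secret is perfectly opaque under all fair schedulers of $\A^+$. The equations~\eqref{eq:indep} are preserved by limits. By Lemma~\ref{lem:transfer}(2), the secret is perfectly opaque in $\A$ under all schedulers of the class considered, in each of the three cases.

Suppose instead that perfect opacity fails under a fair scheduler of $\A^+$. By Theorem~\ref{th:fair}, it fails under an almost uniform one. By Lemma~\ref{lem:transfer}(1), it then fails under a finite-memory scheduler of $\A$. Hence all three problems reduce to the problem for fair schedulers of $\A^+$, and the last sentence of the theorem holds.

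If there are $d$ priorities and each class has at most $b$ states, the number of plans is at most $|Q|(4d+1)^b$. The system $\A^+$ is built in time polynomial in this number and in the size of $\A$. Theorem~\ref{th:fair} with $k=1$ then runs in time polynomial in the size of $\A^+$. The total time is exponential in general, and polynomial under perfect observation, where $b=1$.

Hardness follows from Theorem~\ref{th:lower}(1). Safety predicates are weak, so on those instances arbitrary and finite-memory schedulers give the same answer.
\qed\end{proofsingle}

The reduction has a consequence beyond security. Whether $\Prob_\sigma(\varphi)\le c$ holds for all finite-memory schedulers of a POMDP is undecidable, already for reachability, as it contains the emptiness problem for probabilistic automata~\cite{Paz}. Equations, in contrast, are decidable for all parity objectives.

\begin{corollary}
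Given a POMDP, predicates $\varphi_1,\dots,\varphi_m$ given as DPAs, and rationals $c_0,\dots,c_m$, one can decide in exponential time whether $\sum_{j=1}^mc_j\Prob_\sigma(\varphi_j)=c_0$ for all finite-memory schedulers $\sigma$.
\end{corollary}

\begin{proof}
Discard the terms with $c_j=0$; if none remains, the question is trivial. By complementing predicates and rescaling the equation, we may assume that $c_1,\dots,c_m$ are positive and sum to $1$. Add an initial step that draws $j$ with probability $c_j$ and hides it from the scheduler. Let $\varphi$ say that the rest of the run satisfies $\varphi_j$. The equation becomes $\Prob_\sigma(\varphi)=c_0$.

By Lemmas~\ref{lem:expand} and~\ref{lem:transfer}, this holds for all finite-memory schedulers exactly when the series $\Exp_*[\one_\varphi Z_1]$ of $\A^+$ is the constant $c_0$. Lemma~\ref{lem:rational} and Theorem~\ref{th:tapes} decide this.
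\qed\end{proof}

\section{Conclusion}\label{sec:conc}

In the model of~\cite{BCS}, the absence of any statistical leak is decidable for all $\omega$-regular secrets under fair or finite-memory schedulers. Under fairness, this remains true for distributed schedulers with asynchronous views. Our algorithms decide whether a leak exists, but do not compute its size.

The exact complexity remains open when the number of agents is part of the input. It would also be interesting to know whether fairness can be replaced by finite memory for several agents whose views are hierarchically ordered.

\begin{thebibliography}{99}

\bibitem{ABBD} E.~\'Abrah\'am, E.~Bartocci, B.~Bonakdarpour, and O.~Dobe. Probabilistic hyperproperties with nondeterminism. In {\em ATVA}, 2020.

\bibitem{APRS} M.~E. Andr\'es, C.~Palamidessi, P.~van Rossum, and A.~Sokolova. Information hiding in probabilistic concurrent systems. {\em Theoretical Computer Science}, 412(28), 2011.

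\bibitem{ACM} V.~Arvind, A.~Chatterjee, and P.~Mukhopadhyay. Trading determinism for noncommutativity in Edmonds' problem. In {\em FOCS}, 2024.

\bibitem{BGB} C.~Baier, M.~Gr\"o{\ss}er, and N.~Bertrand. Probabilistic $\omega$-automata. {\em Journal of the ACM}, 59(1), 2012.

\bibitem{BCSV} M.~S. Bauer, R.~Chadha, A.~P. Sistla, and M.~Viswanathan. Model checking indistinguishability of randomized security protocols. In {\em CAV}, 2018.

\bibitem{BCS} B.~B\'erard, K.~Chatterjee, and N.~Sznajder. Probabilistic opacity for Markov decision processes. {\em Information Processing Letters}, 115(1), 2015. arXiv:1407.4225.

\bibitem{Berger} R.~Berger. The undecidability of the domino problem. {\em Memoirs of the AMS}, 66, 1966.

\bibitem{BGIZ} D.~S. Bernstein, R.~Givan, N.~Immerman, and S.~Zilberstein. The complexity of decentralized control of Markov decision processes. {\em Mathematics of Operations Research}, 27(4), 2002.

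\bibitem{BKMR} J.~W. Bryans, M.~Koutny, L.~Mazar\'e, and P.~Y.~A. Ryan. Opacity generalised to transition systems. {\em International Journal of Information Security}, 7(6), 2008.

\bibitem{CMZ} F.~Cassez, R.~van der Meyden, and C.~Zhang. The complexity of synchronous notions of information flow security. {\em Theoretical Computer Science}, 631, 2016.

\bibitem{CSV} R.~Chadha, A.~P. Sistla, and M.~Viswanathan. Verification of randomized security protocols. In {\em LICS}, 2017.

\bibitem{CCT} K.~Chatterjee, M.~Chmel\'ik, and M.~Tracol. What is decidable about partially observable Markov decision processes with $\omega$-regular objectives. {\em Journal of Computer and System Sciences}, 82(5), 2016.

\bibitem{CDGH} K.~Chatterjee, L.~Doyen, H.~Gimbert, and T.~A. Henzinger. Randomness for free. In {\em MFCS}, 2010.

\bibitem{CDH} K.~Chatterjee, L.~Doyen, and T.~A. Henzinger. Qualitative analysis of partially-observable Markov decision processes. In {\em MFCS}, 2010.

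\bibitem{CP} K.~Chatzikokolakis and C.~Palamidessi. Making random choices invisible to the scheduler. {\em Information and Computation}, 208(6), 2010.

\bibitem{deAlfaro} L.~de Alfaro. {\em Formal Verification of Probabilistic Systems}. PhD thesis, Stanford University, 1997.

\bibitem{FKS} N.~Fijalkow, S.~Kiefer, and M.~Shirmohammadi. Trace refinement in labelled Markov decision processes. {\em Logical Methods in Computer Science}, 16(2), 2020.

\bibitem{GD} S.~Giro and P.~R. D'Argenio. Quantitative model checking revisited: neither decidable nor approximable. In {\em FORMATS}, 2007.

\bibitem{GS} J.~W. Gray III and P.~F. Syverson. A logical approach to multilevel security of probabilistic systems. {\em Distributed Computing}, 11(2), 1998.

\bibitem{HO} J.~Y. Halpern and K.~R. O'Neill. Secrecy in multiagent systems. {\em ACM Transactions on Information and System Security}, 12(1), 2008.

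\bibitem{HK} T.~Harju and J.~Karhum\"aki. The equivalence problem of multitape finite automata. {\em Theoretical Computer Science}, 78(2), 1991.

\bibitem{KT} S.~Kiefer and Q.~Tang. Comparing labelled Markov decision processes. In {\em FSTTCS}, 2020. arXiv:2009.11643.

\bibitem{KMS} D.~Koller, N.~Megiddo, and B.~von Stengel. Fast algorithms for finding randomized strategies in game trees. In {\em STOC}, 1994.

\bibitem{Kuhn} H.~W. Kuhn. Extensive games and the problem of information. In {\em Contributions to the Theory of Games II}. Princeton University Press, 1953.

\bibitem{Paz} A.~Paz. {\em Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{PZ} A.~Pnueli and L.~D. Zuck. Probabilistic verification. {\em Information and Computation}, 103(1), 1993.

\bibitem{Shannon} C.~E. Shannon. Communication theory of secrecy systems. {\em Bell System Technical Journal}, 28(4), 1949.

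\bibitem{Tzeng} W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. {\em SIAM Journal on Computing}, 21(2), 1992.

\bibitem{Worrell} J.~Worrell. Revisiting the equivalence problem for finite multitape automata. In {\em ICALP}, 2013.

\end{thebibliography}

\end{document}
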